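# SAMPLED PRAGMATIC ADAPTATION ALONG A TRAJECTORY: ASYMPTOTIC NORMALITY AND LENGTH-FREE MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampled Pragmatic Adaptation (SPA) corrects a language model with a potential estimated from $N$ sampled meanings. This potential is known to be asymptotically normal for a single projection. Token-level generation, in which every projection depends on all earlier ones, has remained open. We prove joint asymptotic normality at every finite length, without a uniform lower bound on token probabilities. With such a bound and finitely many meanings, we prove a central limit theorem in $\ell^2$ along the entire infinite trajectory. We then determine the finite-sample cost of generation. With $K$ meanings, among which the observed query has positive weight, the law of the generated text is estimated in total variation at rate $N^{-c/\log K}$, uniformly in the length, the vocabulary and the model. No estimator improves on $N^{-C/\log K}$ in the worst case. Accuracy $\delta$ therefore takes $K^{\Theta(\log(1/\delta))}$ samples.

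## 1 INTRODUCTION

A large language model (LLM) can improve its response by contrasting the user's query with other things the user might have meant. SPA (Anonymous, 2026) does this by sampling $N$ alternative meanings and fitting a common exponential tilt, the *potential*, to their response distributions. The main theorem of that work concerns one such fit. It states that, if all response probabilities are bounded below, the sampled potential is asymptotically normal with a sandwich covariance.

Open-ended generation requires many fits. For example, suppose that a user asks to move a meeting, and that the alternatives include cancelling it and moving it to another day. Once the function name has been generated, the first alternative loses most of its weight, and the second determines the correction applied to the date. Token-level SPA (T-SPA) captures this by updating the weights after each token. The update uses the estimated potential, and the next potential uses the updated weights. Sampling error is thus fed back at every step. Anonymous (2026) leaves the theory of this recursion open.

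For a fixed length, the recursion is a finite system of estimating equations. The difficulty is to remove the dependence on the length. There is no mixing to rely on, because the latent meaning never changes, and iterating a one-step bound gives exponentially large constants. Our approach is to charge the growth of the error to the information that each token reveals about the meaning. A trajectory can reveal only a limited amount of information, however long it is. Our contributions are:

- We extend the asymptotic normality theorem of SPA from one projection to an infinite trajectory, including a trajectory that T-SPA generates from the same sample (Theorem 1).
- We prove a stability inequality whose constants do not depend on the length, the vocabulary or the token probabilities (Proposition 1).
- We show that the minimax rate for the law of the generated text is $N^{-\Theta(1/\log K)}$, and that T-SPA attains this order of exponent (Theorem 2).
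- We show that uniform consistency is impossible, even with two alternatives, if the observed query has weight zero (Proposition 2).

## 2 RELATED WORK

**Statistics of entropic optimal transport.** A single SPA projection is an entropic transport problem with one finite marginal. Limit laws for such problems are known on finite spaces (Klatt et al., 2020), for smooth costs (González-Sanz et al., 2022; Goldfeld et al., 2024) and for bounded costs (González-Sanz & Hundrieser, 2023). Recent work gives finite-sample bounds for potentials in sup norm (Belomestny, 2026) and in the discrete-to-subGaussian regime (Gonzalez & Mena, 2026). These results treat one projection. We treat arbitrarily many, each of which determines a marginal of the next.

**Sequential couplings and filtering.** Alternating a one-token coupling with a Bayes update is the structure of iterative minimum-entropy coupling (Sokota et al., 2022; 2024), which uses a different coupling at each step. Eckstein & Pammer (2022) study stability for causal entropic transport, where one optimizes over the whole path. Pairs of posterior martingales driven by the same noise appear in stochastic localization (Klartag & Lehec, 2025; Alberts et al., 2025). Time-uniform bounds for particle filters usually rest on a filter that forgets its initial condition (Del Moral & Guionnet, 2001; Whiteley, 2013). T-SPA can instead amplify an initial error. We know of no earlier length-free guarantee or lower bound for it.

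**Proof techniques.** Theorem 1(a) is a standard estimating-equation argument (van der Vaart, 1998). The stability proof follows Burkholder's strategy of constructing a special function (see Osękowski, 2012) and ends with the moment argument of Khasminskii (1959). One of its cases bounds the flow across level sets, an idea related to the stability argument of Bansil & Kitagawa (2022). The lower bound uses Le Cam's two-point method.

## 3 SAMPLING MEANINGS ALONG A TRAJECTORY

Let $\mathcal U$ be a finite vocabulary, and let $\mathcal M$ be a measurable space of meanings containing the observed query $m^\star$. A *model* assigns to each prefix $x$ a strictly positive kernel $S_x(w\mid m)$. Put $\nu_x:=S_x(\cdot\mid m^\star)$, and let $\nu$ be the law on $\mathcal U^{\mathbb N}$ with these conditionals. For a centered vector $\gamma\in\mathbf 1^\perp$, define

$$r_{x,\gamma}(w\mid m):=\frac{S_x(w\mid m)e^{\gamma(w)}}{\sum_vS_x(v\mid m)e^{\gamma(v)}}.$$

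**Definition 1** (Token-level adaptation). *Given a neighborhood distribution $\mu$ on $\mathcal M$, set $\mu_\varnothing=\mu$. Define $\gamma_x\in\mathbf 1^\perp$, $r_x:=r_{x,\gamma_x}$ and $\mu_{xw}$ recursively by*

$$\mathbb E_{m\sim\mu_x}\,r_x(\cdot\mid m)=\nu_x,\qquad \mu_{xw}(dm)=\frac{r_x(w\mid m)}{\nu_x(w)}\,\mu_x(dm).\tag{1}$$

*Let $R(x\mid m):=\prod_t r_{x_{<t}}(x_t\mid m)$. The adapted speaker is the law $Q^\mu:=R(\cdot\mid m^\star)$ on $\mathcal U^{\mathbb N}$.*

The potential $\gamma_x$ exists and is unique. It is the minimizer of

$$F(\gamma)=-\langle\nu_x,\gamma\rangle+\mathbb E_{\mu_x}\log\sum_wS_x(w\mid m)e^{\gamma(w)},$$

whose Hessian is positive definite on $\mathbf 1^\perp$. A minimizer exists because, for centered $\gamma\ne0$, dominated convergence gives $F(t\gamma)/t\to\max\gamma-\langle\nu_x,\gamma\rangle>0$. For finite $\mathcal M$, the implicit function theorem shows that each $\gamma_x$ and $\mu_x$ is smooth in $\mu$ on the closed simplex.

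T-SPA is Definition 1 applied to the empirical law $\hat\mu_N$ of $N$ independent draws from $\mu$. We write $\hat\gamma_x$ and $Q_N$ for its potentials and its speaker. Iterating (1) gives

$$\mu(dm)R(x\mid m)=\nu(x)\mu_x(dm).\tag{2}$$

Thus the weights form a martingale under $\nu$.

Below, $\|\cdot\|_1$ is the total variation norm, equal to the $\ell^1$ norm on finite sets. The letters $c,C$ denote positive absolute constants unless stated otherwise.

### 3.1 Asymptotic normality

Let $\varphi_x(m):=R(x\mid m)\,(r_x(\cdot\mid m)-\nu_x)/\nu(x)$. Define operators with blocks acting on $\mathbf 1^\perp$ by $\Sigma_{xy}:=\mathbb E_\mu[\varphi_x\varphi_y^\top]$ and

$$D_{xy}:=\begin{cases}\mathbb E_{\mu_x}[\operatorname{Diag}(r_x)-r_xr_x^\top]&\text{if }y=x,\\ -\operatorname{Cov}_{\mu_x}(r_x,r_y)&\text{if }y\text{ is a proper prefix of }x,\\ 0&\text{otherwise.}\end{cases}$$

**Theorem 1** (Asymptotic distribution along a trajectory).

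*(a) For every model, every $\mu$ and every finite $T$, the sampled potentials are strongly consistent and*

$$\sqrt N\,(\hat\gamma_x-\gamma_x)_{|x|<T}\xrightarrow{d}\mathcal N(0,D^{-1}\Sigma D^{-\top}).$$

*(b) Suppose that $\mathcal M$ is finite and that $S_x(w\mid m)\ge\varepsilon>0$ for all $x,w,m$. For $\nu$-almost every infinite trajectory $\mathbf w$,*

$$Z_N(\mathbf w):=\sqrt N\,(\hat\gamma_{\mathbf w_{\le t}}-\gamma_{\mathbf w_{\le t}})_{t\ge0}$$

*lies in $\ell^2$ with probability tending to one. It converges in distribution in $\ell^2$ to a centered Gaussian element $G_{\mathbf w}$, whose finite-dimensional laws are given by (a).*

*(c) Suppose in addition that $\mu(m^\star)>0$. Given the sample, draw $\mathbf W^N\sim Q_N$. Then $Z_N(\mathbf W^N)$ converges in distribution in $\ell^2$ to the mixture $\int\operatorname{Law}(G_{\mathbf w})\,Q^\mu(d\mathbf w)$.*

The case $T=1$ of (a) is Theorem 1 of Anonymous (2026), without its lower bound $\varepsilon$. The off-diagonal blocks of $D$ describe the feedback between steps. The norm in (b) has no discount factor, so the squared errors of all the potentials together are of order $1/N$. Exponential tilting has uniformly bounded second derivatives, so the delta method gives the corresponding limits for the adapted next-token distributions. The proof is in Appendix B.

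### 3.2 Finite-sample guarantees

The next results are uniform over models and need no lower bound on token probabilities.

**Proposition 1** (Length-free stability). *Let $|\mathcal M|\le K$ with $K\ge2$. Run (1) from $\mu\ne\mu'$, draw $\mathbf W\sim\nu$, and put $d_t:=\|\mu'_{\mathbf W_{\le t}}-\mu_{\mathbf W_{\le t}}\|_1$. For every model and every $T$,*

$$\mathbb E\,(d_T/d_0)^{c/\log K}\le C,\qquad \mathbb E\log_+(d_T/d_0)\le C(1+I_T).\tag{3}$$

*Here $I_T$ is the mutual information between the meaning and the first $T$ tokens under the joint law (2).*

The second inequality does not involve $K$. On a typical trajectory, the error is amplified at most exponentially in the information revealed. The first inequality also controls rare trajectories, and it yields the following theorem.

**Theorem 2** (Minimax rate for the generated text). *Let $K\ge2$ and $N\ge1$.*

*(a) For every model with $|\mathcal M|\le K$ and every $\mu$,*

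$$\mu(m^\star)\,\mathbb E\|Q_N-Q^\mu\|_1\le C\,N^{-c/\log K}.$$

*(b) There is a model with at most $K$ meanings and four tokens such that every estimator $\hat Q$, given the model and $N$ samples from $\mu$, satisfies*

$$\sup_\mu\ \mu(m^\star)\,\mathbb E\|\hat Q-Q^\mu\|_1\ge c\,N^{-C/\log K}.$$

*This holds already for the first $O(\log(KN))$ tokens, and with $\mu(m^\star)$ bounded below by an absolute constant.*

For small $\delta$, the worst-case sample size needed to make this risk at most $\delta$ is therefore $K^{\Theta(\log(1/\delta))}$. Part (b) also shows that, for fixed large $K$, a bound $C(T)N^{-1/2}$ for the first $T$ tokens can hold over all models only if $C(T)$ grows exponentially.

The weight $\mu(m^\star)$ cannot be removed from part (a).

**Proposition 2** (Neighborhoods that omit the query). *For every $N$ there is a model with two alternatives $m_1,m_2\ne m^\star$ such that every estimator has $\sup_\mu\mathbb E\|\hat Q-Q^\mu\|_1\ge c$, where $\mu$ ranges over the laws on $\{m_1,m_2\}$.*

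Appendix A proves Proposition 1 and Theorem 2(a). Appendix C proves the lower bounds.

## 4 CONCLUSION

Asymptotic normality of the sampled potential extends to a whole generated trajectory. If the neighborhood gives weight to the observed query, the generated text is also consistent uniformly over lengths and models, and the optimal exponent has order $1/\log K$. These results concern exact projections and sampling from the adapted speaker. They do not cover top-$p$ masking or greedy decoding of unbounded length, and they do not address task accuracy. Our absolute constants are far from optimized. Whether the optimal exponent multiplied by $\log K$ has a limit remains open.

## REFERENCES

T. Alberts, Y. Xu, and Q. Ye. Joint stochastic localization and applications. arXiv:2505.13410, 2025.

Anonymous. Sampled Pragmatic Adaptation: Zero-shot pragmatic inference for language models. Submission to ICLR 2027, 2026.

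M. Bansil and J. Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. *Int. Math. Res. Not.*, 2022.

D. Belomestny. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152, 2026.

P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 2001.

S. Eckstein and G. Pammer. Computational methods for adapted optimal transport. arXiv:2203.05005, 2022.

Z. Goldfeld, K. Kato, G. Rioux, and R. Sadhu. Limit theorems for entropic optimal transport maps and Sinkhorn divergence. *Electron. J. Stat.*, 2024.

T. Gonzalez and G. Mena. Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647, 2026.

A. González-Sanz and S. Hundrieser. Weak limits for empirical entropic optimal transport: Beyond smooth costs. arXiv:2305.09745, 2023.

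A. González-Sanz, J.-M. Loubes, and J. Niles-Weed. Weak limits of entropy regularized optimal transport; potentials, plans and divergences. arXiv:2207.07427, 2022.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.*, 1959.

B. Klartag and J. Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025.

M. Klatt, C. Tameling, and A. Munk. Empirical regularized optimal transport: Statistical theory and applications. *SIAM J. Math. Data Sci.*, 2020.

A. Osękowski. *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser, 2012.

S. Sokota et al. Communicating via Markov decision processes. *ICML*, 2022.

S. Sokota, D. Sam, C. Schroeder de Witt, S. Compton, J. Foerster, and J. Z. Kolter. Computing low-entropy couplings for large-support distributions. arXiv:2405.19540, 2024.

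A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

N. Whiteley. Stability properties of some particle filters. *Ann. Appl. Probab.*, 2013.

## A INFORMATION AND STABILITY

We first study one step and drop the prefix from the notation. Let $\mu\ne\mu'$ be strictly positive weights on a finite set. Let $\mu_w,\mu'_w$ be their updates, and let $\mathbb E$ average over the token $w\sim\nu$. The two adapted kernels are tilts of one another. Hence there are positive functions $a,\theta$ with

$$\mathbb E\mu_w=\mu,\qquad \mathbb E\mu'_w=\mu',\qquad \mu'_w(m)=a(m)\,\theta_w\,\mu_w(m).\tag{4}$$

Put $d=\|\mu'-\mu\|_1$, $d_w=\|\mu'_w-\mu_w\|_1$, and

$$\pi(m,w)=\nu(w)\mu_w(m),\qquad \Lambda(m,w)=\frac{\mu_w(m)}{\mu(m)},\qquad I=\mathbb E_\pi\log\Lambda.$$

### A.1 One step at one scale

For $0<s\le1/4$, $y\in\mathbb R$ and $\psi:\mathcal M\to[-1,1]$, define

$$\mathcal L(\psi,y)=\frac{\langle\psi,\mu'-\mu\rangle}{s}-\frac{\langle\psi^2,\mu\rangle}{2}+y\Big\langle\psi+\frac{s\psi^2}{2},\mu\Big\rangle,\qquad V(y)=\max_\psi\mathcal L(\psi,y),$$

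$$B_s=\min\Big\{b,\ \min_{|y|\le1}\big(V(y)-y^2/4\big)\Big\}.$$

Here $b\le0.01$ is a sufficiently small absolute constant. We write $\mathcal L_w,V_w,B_{s,w}$ for the same quantities computed from $(\mu_w,\mu'_w)$. The function $B_s$ detects whether $d$ has reached the scale $s$. Its concave term $-y^2/4$ will absorb the feedback from the potential.

**Lemma 1.** *We have $0\le B_s\le\min(b,d/s)$. If $B_s<b$, then $d/s\le7\sqrt b$, and a minimizing $y$ satisfies $y^2\le8B_s$.*

*Proof.* A constant function $\psi\equiv t$ gives

$$V(y)\ge ty-(1-sy)t^2/2\qquad(|t|\le1,\ y\in\mathbb R).\tag{5}$$

For $|y|\le1$, taking $t=y$ gives $V(y)\ge3y^2/8$. Hence $V(y)-y^2/4\ge V(y)/3\ge y^2/8$. Also $V(0)\le d/s$.

If $B_s<b$, a minimizer has $V(y)<3b$ and $|y|\le\sqrt{8b}$. Taking $\psi=\sqrt b\operatorname{sign}(\mu'-\mu)$ gives $3b\ge\sqrt b\,d/s-\sqrt8\,b-5b/8$, so $d/s\le7\sqrt b$. □

**Lemma 2** (One-step inequality). *Put $L=(s/d)^{1/6}$. Then*

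$$\mathbb EB_{s,w}\le B_s+C\,\mathbf 1\{L\ge4\}\Big(\frac IL+\pi(\Lambda>L)\Big).$$

*Proof.* The claim is trivial if $B_s=b$. Assume $B_s<b$, and fix a minimizing $y$. By Lemma 1, a small choice of $b$ ensures that $|y|\le0.01$ and that $L$ exceeds any prescribed absolute constant, in particular $4$. Moreover $y^2\le8L^{-6}$.

**Case 1: $I\ge L^{-4}$.** Order the meanings by decreasing $a$, and let $n=\lceil4L\rceil\le5L$. Split meanings into pieces, each inheriting $a$ and $\Lambda$, so that there are initial segments $E_j$ with $\mu(E_j)=j/n$.

Fix $w$. As $E$ runs over initial segments, the curve $\mu_w(E)\mapsto(\mu'_w-\mu_w)(E)$ has slope $a\theta_w-1$. It is therefore concave. It vanishes at $0$ and $1$, and its maximum is $d_w/2$.

Suppose that $\mu_w(\Lambda>L)\le1/4$. Then each $E_j\setminus E_{j-1}$ has $\mu_w$-mass at most $1/2$, so some $\mu_w(E_j)$ lies in $[1/4,3/4]$. Concavity gives

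$$d_w\le8\sum_{j=1}^n(\mu'_w-\mu_w)(E_j).$$

Each summand is nonnegative for every token and has mean $(\mu'-\mu)(E_j)\le d/2$. The remaining tokens have probability at most $4\pi(\Lambda>L)$. Since $B_{s,w}\le\min(1,d_w/s)$,

$$\mathbb EB_{s,w}\le20L^{-5}+4\pi(\Lambda>L)\le20I/L+4\pi(\Lambda>L).$$

**Case 2: $I<L^{-4}$.** Let $\chi$ denote clipping to $[-1/2,1/2]$. Put $y_w=(1-\theta_w)/s$ and $z_w=y_w-y$. In (4) we may replace $(a,\theta)$ by $(a/t,t\theta)$. As $t$ goes from $0$ to $\infty$, $\mathbb E\chi(z_w)$ moves continuously from $1/2$ to $-1/2$. We fix the normalization so that

$$\mathbb E\chi(z_w)=0.\tag{6}$$

Let $f=(a-1)/s$ and $f_w=\langle f,\mu_w\rangle$. Let $\psi$ and $\psi_w$ be their respective clippings to $[-1,1]$. By (4),

$$\theta_w=\frac1{1+sf_w},\qquad y_w=\frac{f_w}{1+sf_w},\qquad \mathcal L_w(h,y_w)=\theta_w\langle hf-h^2/2,\mu_w\rangle$$

for every test function $h$. Thus the same function $\psi$ attains $V_w(y_w)$ for all $w$.

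*Step 1: $\psi$ is small in $L^2(\mu)$.* We have

$$\Gamma_w:=\frac{\langle\psi,\mu'_w-\mu_w\rangle}{s}=\mathbb E_{\mu_w}\frac{(f-f_w)(\psi-\psi_w)}{1+sf_w}\ge\frac45\,\mathbb E_{\mu_w}(\psi-\psi_w)^2.$$

The inequality is immediate if $f_w\le1$. If $f_w>1$, only points with $f<1$ contribute. At such points $(f_w-f)/(1+sf_w)$ increases with $f_w$, because $1+sf>0$, and so it is at least $(1-f)/(1+s)$.

Since $\mathbb E\Gamma_w\le d/s=L^{-6}$, Pinsker's inequality gives

$$\mathbb E_{\mu\otimes\nu}(\psi-\psi_w)^2\le\tfrac54L^{-6}+4\sqrt{I/2}\le CL^{-2}.$$

Define $G(t)=\chi(t/(1+st)-y)$ on $[-1,1]$. This function is $2$-Lipschitz and satisfies $|G(t)|\ge|t|/2-|y|$. Also $G(\psi_w)=\chi(z_w)$, since both sides are saturated when $|f_w|\ge1$. By (6),

$$|\psi(m)|\le2|y|+2\big|G(\psi(m))-\mathbb EG(\psi_w)\big|\le2|y|+4\,\mathbb E|\psi(m)-\psi_w|.$$

Consequently

$$q:=\langle\psi^2,\mu\rangle\le CL^{-2},\tag{7}$$

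with $C$ independent of $b$.

*Step 2: a pointwise inequality.* Put $p_w=\langle\psi+s\psi^2/2,\mu_w\rangle$ and $p=\mathbb Ep_w$. For small $b$, (7) gives $|p|\le2\sqrt q\le0.01$. We claim that, for every $w$,

$$B_{s,w}\le\mathcal L_w(\psi,y)-y^2/4+\chi(z_w)(p-y/2)+10^4(p_w-p)^2.\tag{8}$$

We use the identity $V_w(y_w)=\mathcal L_w(\psi,y)+z_wp_w$. Note also that the two middle terms on the right of (8) sum to at least $-0.01$.

- If $|z_w|\le1/2$, then $|y_w|\le1$, and
$$B_{s,w}\le V_w(y_w)-y_w^2/4=\mathcal L_w(\psi,y)-y^2/4+z_w(p-y/2)+z_w(p_w-p)-z_w^2/4.$$
The last two terms sum to at most $(p_w-p)^2$.
- If $|p_w-p|\ge0.01$, we use $\Gamma_w\ge0$ to get $\mathcal L_w(\psi,y)\ge-0.52$. The right side of (8) then exceeds $b$.
- Otherwise $|z_w|>1/2$ and $|p_w|\le0.02$. Equation (5) with $t=\frac14\operatorname{sign}y_w$ gives $V_w(y_w)\ge\frac{31}{128}|y_w|-\frac1{32}\ge|z_w|/6$. Hence $\mathcal L_w(\psi,y)\ge0.07$, and the right side of (8) again exceeds $b$.

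*Step 3: averaging.* The functional $\mathcal L$ is linear in the pair of measures, so $\mathbb E\mathcal L_w(\psi,y)=\mathcal L(\psi,y)\le V(y)$. Equations (6) and (8) give

$$\mathbb EB_{s,w}\le B_s+10^4\,\mathbb E(p_w-p)^2.$$

Now $|p_w-p|\le2\,\mathbb E_\mu[|\Lambda-1||\psi|]$. Split this expectation at $\Lambda=L$. Below that level, use Cauchy–Schwarz and $(\Lambda-1)^2\le2L(\Lambda\log\Lambda-\Lambda+1)$. Above it, bound the integrand by $\Lambda$. We obtain

$$\mathbb E(p_w-p)^2\le16\,qLI+8\,\pi(\Lambda>L).$$

Equation (7) completes the proof. □

### A.2 Summing over scales and steps

*Proof of Proposition 1.* By continuity at fixed $T$, we may assume that $\mu,\mu'$ are strictly positive. If the two weight vectors coincide at some prefix, they coincide afterwards, and the one-step inequalities below are trivial there.

Put $\beta=1/(3\log K)<1/2$, take $0<\alpha\le\beta/6$, and define

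$$\Phi=\int_0^{1/4}B_s\,\alpha s^{\alpha-1}\,ds.$$

By Lemma 1, $B_s=b$ for $s\le d$, and $B_s\le d/s$ always. Hence $\frac b2d^\alpha\le\Phi\le2d^\alpha$. Integrating Lemma 2 with $s=dL^6$ gives

$$\mathbb E\Phi_w-\Phi\le C\alpha d^\alpha\int_4^\infty\Big(\frac IL+\pi(\Lambda>L)\Big)L^{\beta-1}dL\le C\alpha\Phi\Big(I+\frac{\mathbb E_\pi(\Lambda^\beta-4^\beta)_+}{\beta}\Big).\tag{9}$$

We charge both terms to $\Psi(\mu)=\sum_m\mu(m)^{1-\beta}$, which lies in $[1,K^\beta]=[1,e^{1/3}]$. Its expected decrement is

$$\Delta:=\Psi(\mu)-\mathbb E\Psi(\mu_w)=\sum_m\mu(m)^{1-\beta}\,\mathbb E\big[\beta+(1-\beta)\Lambda-\Lambda^{1-\beta}\big].$$

The function $-t^{1-\beta}-\frac\beta2t\log t$ is convex on $(0,1]$, so $\Delta\ge\beta I/2$.

The bracket above is nonnegative, and $\mu(m)^{-\beta}\ge\Lambda^\beta$. Since $(1-\beta)4^\beta\ge1$,

$$\mu(m)^{1-\beta}\big[\beta+(1-\beta)\Lambda-\Lambda^{1-\beta}\big]\ge\mu(m)\Lambda\big((1-\beta)\Lambda^\beta-1\big)_+\ge\tfrac12\mu(m)\Lambda(\Lambda^\beta-4^\beta)_+.$$

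Thus $\Delta\ge\frac12\mathbb E_\pi(\Lambda^\beta-4^\beta)_+$ as well. Taking $\alpha$ to be a small absolute multiple of $\beta$ turns (9) into

$$\mathbb E\Phi_w\le(1+\Delta)\Phi.$$

Now follow $\mathbf W\sim\nu$. The variables $\Phi_t,\Delta_t$ are determined by $\mathbf W_{\le t}$. With $P_t=\prod_{j<t}(1+\Delta_j)$, the process $\Phi_t/P_t$ is a supermartingale. By telescoping,

$$\mathbb E\Big[\sum_{j\ge t}\Delta_j\,\Big|\,\mathbf W_{\le t}\Big]\le e^{1/3}-1<\frac12.$$

Conditioning successively gives $\mathbb E\sum_{j_1<\dots<j_k}\Delta_{j_1}\cdots\Delta_{j_k}\le2^{-k}$, and so $\mathbb EP_T\le2$. By Cauchy–Schwarz, $\mathbb E\Phi_T^{1/2}\le(2\Phi_0)^{1/2}$. This is the first inequality of (3), with exponent $\alpha/2$.

For the second inequality we may assume $d_0<1/4$. Use instead $\tilde\Phi=\int_{d_0}^{1/4}B_s\,ds/s$. Lemma 1 gives $\tilde\Phi_0\le1$ and $\tilde\Phi_T\ge b\log_+(d_T/(8d_0))$. By Lemma 2, the expected increment in one step is at most

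$$C\big(I+\mathbb E_\pi\log_+(\Lambda/4)\big)\le2CI,$$

because $\Lambda\log_+(\Lambda/4)\le\Lambda\log\Lambda-\Lambda+1$. By the chain rule, the expected one-step informations sum to $I_T$. □

*Proof of Theorem 2(a).* Let $\Pi,\Pi'$ be the joint laws (2) of the meaning and the first $T$ tokens, for $\mu$ and $\mu'=\hat\mu_N$. Since $d_T\le2$, Proposition 1 gives, conditionally on the sample,

$$\|\Pi'-\Pi\|_1=\mathbb Ed_T\le Cd_0^{\alpha/2}.$$

The rows of $\Pi$ and $\Pi'$ at $m^\star$ are $\mu(m^\star)Q^\mu$ and $\mu'(m^\star)Q_N$. On the first $T$ tokens we therefore have

$$\mu(m^\star)\|Q_N-Q^\mu\|_1\le\|\Pi'-\Pi\|_1+|\mu'(m^\star)-\mu(m^\star)|\le2\|\Pi'-\Pi\|_1.$$

As $T\to\infty$, the norm on the left increases to the norm on $\mathcal U^{\mathbb N}$. Average over the sample, using Jensen's inequality, $\mathbb Ed_0\le\sqrt{K/N}$ and $K^{\alpha/4}\le C$. □

## B ASYMPTOTIC NORMALITY

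*Proof of Theorem 1(a).* For an arbitrary family $\gamma=(\gamma_x)_{|x|<T}$ of centered vectors, define $\varphi_x(m;\gamma)$ as in Section 3.1, using the kernels $r_{x,\gamma_x}$. Write $\gamma^\star$ for the population family and $G_N(\gamma)=\mathbb E_{\hat\mu_N}\varphi(m;\gamma)$. By induction on $|x|$, the system $G_N=0$ is equivalent to (1) for $\hat\mu_N$. Its unique solution is therefore $\hat\gamma$.

The function $\varphi$ and its first two derivatives in $\gamma$ are polynomials in tilted probabilities. They are thus bounded uniformly in $(m,\gamma)$. We have $\mathbb E_\mu\varphi(m;\gamma^\star)=0$. Since $\nabla_{\gamma_y}\log r_y(w\mid m)=e_w-r_y(\cdot\mid m)$, the Jacobian of this mean at $\gamma^\star$ is $D$. It is block triangular with positive definite diagonal blocks, hence invertible.

By the strong law, $\gamma\mapsto\gamma-D^{-1}G_N(\gamma)$ is almost surely, for large $N$, a $\frac12$-contraction of a fixed small ball around $\gamma^\star$. Its fixed point is $\hat\gamma$, so $|\hat\gamma-\gamma^\star|\le2|D^{-1}G_N(\gamma^\star)|\to0$. Taylor's formula now gives

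$$\hat\gamma-\gamma^\star=-D^{-1}G_N(\gamma^\star)+O_P(1/N).$$

The multivariate central limit theorem finishes the proof. □

For an infinite trajectory we need a square-summable envelope for the errors. It comes from the fact that a meaning which keeps disagreeing with $\nu$ loses its weight exponentially fast.

*Proof of Theorem 1(b).* Restrict the weights to the support of $\mu$, and index prefixes by their length. In this proof, $C$ may depend on $\varepsilon$ and $|\mathcal U|$. Put

$$h_t(m)=\|r_t(\cdot\mid m)-\nu_t\|_1,\qquad A_t(m)=\sum_{j<t}h_j(m)^2.$$

The affinity bound $\sum_w\sqrt{r_t(w\mid m)\nu_t(w)}\le1-h_t(m)^2/8$ shows that $\sqrt{\mu_t(m)}\,e^{A_t(m)/8}$ is a nonnegative $\nu$-supermartingale. For almost every trajectory there is therefore a finite $Y$ with

$$\mu_t(m)\le Ye^{-A_t(m)/4}\qquad\text{for all }t,m.\tag{10}$$

Fix such a trajectory.

For any weights, the potential has oscillation at most $2\log(1/\varepsilon)$. To see this, average $r(w\mid m)\ge\varepsilon e^{\gamma(w)-\gamma(v)}r(v\mid m)$ over $m$ and use $\nu_t(v)\ge\varepsilon$. On the convex set of centered vectors with this oscillation bound, all tilted probabilities are at least $\varepsilon^3$. The objective $F$ is thus $\varepsilon^3$-strongly convex there. For a second initial law $\mu'$, the difference $g_t=\gamma'_t-\gamma_t$ is bounded and satisfies

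$$|g_t|\le C\Big|\sum_m\mu'_t(m)\big(r_t(\cdot\mid m)-\nu_t\big)\Big|.\tag{11}$$

By (1), $\mu'_t$ is proportional to $\mu_te^{f_t}$, where

$$f_0=\log\frac{\mu'}{\mu},\qquad f_{t+1}(m)=f_t(m)-\log\frac{\langle r_t(\cdot\mid m),e^{g_t}\rangle}{\langle\nu_t,e^{g_t}\rangle}.$$

In particular $|f_{t+1}(m)-f_t(m)|\le C|g_t|h_t(m)$. Put $\sigma_t^2=\|f_0\|_\infty^2+\sum_{j<t}|g_j|^2$. Cauchy–Schwarz gives $|f_t(m)|\le C\sigma_t\sqrt{1+A_t(m)}$. As long as $\sigma_t\le1$, equation (10) then implies

$$\mu_t(m)\,|e^{f_t(m)}-1|\le CY\sigma_te^{-A_t(m)/8}.$$

Choose $\sigma_*\in(0,1]$, independent of $t$, so that $\sigma_t\le\sigma_*$ implies $\langle e^{f_t},\mu_t\rangle\ge1/2$. Since $\sum_m\mu_t(m)(r_t(\cdot\mid m)-\nu_t)=0$, equation (11) gives, whenever $\sigma_t\le\sigma_*$,

$$|g_t|\le\sigma_tu_t,\qquad u_t:=CY\sum_me^{-A_t(m)/8}h_t(m).$$

The increments of $A_t(m)$ are at most $4$, so $\sum_te^{-A_t(m)/4}h_t(m)^2\le e\int_0^\infty e^{-a/4}da$. Hence $u\in\ell^2$. Also $\sigma_{t+1}^2\le(1+u_t^2)\sigma_t^2$. If $\|f_0\|_\infty e^{\|u\|_2^2/2}\le\sigma_*$, induction yields

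$$|g_t|\le e^{\|u\|_2^2/2}\,\|f_0\|_\infty\,u_t\qquad\text{for all }t.$$

Each $g_t$ is differentiable in $\mu'$ at $\mu$, and its derivative obeys the corresponding bound. By dominated convergence, $\mu'\mapsto(g_t)_{t\ge0}$ is Fréchet differentiable at $\mu$ as a map into $\ell^2$. The multinomial central limit theorem and the delta method prove the claim. □

*Proof of Theorem 1(c).* Equation (2) gives $Q^\mu\le\nu/\mu(m^\star)$. So (b) and bounded convergence prove the claim when the trajectory is drawn from $Q^\mu$, independently of the sample. Drawing it from $Q_N$ changes the joint law of sample and trajectory by $\mathbb E\|Q_N-Q^\mu\|_1$. This tends to zero by Theorem 2(a). □

## C LOWER BOUNDS

We construct two neighborhoods that $N$ samples cannot distinguish, but whose weights separate during generation. A cycle of about $\log K$ tokens will multiply their difference by a power of $K$. With constant probability it will also restore the original weights, so that it can be repeated.

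### C.1 Reductions

**Specifying a model.** At each relevant prefix we prescribe a kernel $r_x$ and its marginal $\nu_x=\mathbb E_{\mu_x}r_x$. Elsewhere we use uniform kernels. For positive kernels, set

$$S_x(w\mid m)\propto r_x(w\mid m)\,\nu_x(w)/r_x(w\mid m^\star).$$

Then $S_x(\cdot\mid m^\star)=\nu_x$, and $S_x$ has the same tilts as $r_x$. A step with fewer than four tokens is realized by splitting a token into identical copies.

Some of our kernels have zeros. In each such case we exhibit finite potentials, and one token is emitted by every meaning, so the Hessian is nonsingular on $\mathbf 1^\perp$. Mix these kernels with a small uniform component, keeping $\nu_x$ fixed. By the implicit function theorem, this changes the weights and potentials arbitrarily little at the finitely many prefixes that we use. We may therefore compute with the zeros present.

**Detecting a difference.** Let $\mathcal X$ be a finite prefix-free set on which $\|\mu'_x-\mu_x\|_1\ge\tau$. At $x\in\mathcal X$, use a binary token with $r_x(1\mid m)=2/3$ where $\mu'_x(m)>\mu_x(m)$, and $1/3$ elsewhere. The untilted marginal under $\mu'_x$ is off by at least $\tau/6$. The log-odds must then move by at least $2\tau/3$, and $r_x(1\mid m^\star)$ moves by at least $c\tau$. For any laws $Q,Q'$,

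$$\sum_{x\in\mathcal X}Q(x)\,\|Q(\cdot\mid x)-Q'(\cdot\mid x)\|_1\le2\|Q-Q'\|_1.$$

Hence $\|Q^\mu-Q^{\mu'}\|_1\ge c\tau Q^\mu(\mathcal X)$.

If also $\chi^2(\mu'\|\mu)\le1/(4N)$, Pinsker's inequality shows that the two sample laws overlap in mass at least $1/2$. Integrating the triangle inequality over this overlap, every estimator satisfies

$$\max_{\lambda\in\{\mu,\mu'\}}\mathbb E_\lambda\|\hat Q-Q^\lambda\|_1\ge c\,\tau\,Q^\mu(\mathcal X).\tag{12}$$

### C.2 Amplifying and resetting

Let $\mathcal M=O\cup\{m^\star\}$ with $|O|=2\cdot3^n$. Write $U_A$ for the uniform law on $A$, and put $\omega=(\delta_{m^\star}+U_O)/2$. For disjoint nonempty $A,B\subset O$ and a small $\eta>0$, define

$$\mu_{A,B}=\eta\,\omega+(1-\eta)(U_A+U_B)/2.$$

When $A,B$ split $O$ into equal halves, this measure is $\mu^\circ:=\eta\omega+(1-\eta)U_O$.

Suppose the current weights are $\mu=\mu_{A,B}$ and $\mu'=\ell\mu$. Write $\ell_E$ for the uniform average of $\ell$ on $E$, and put

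$$\sigma=|\ell_A-\ell_B|,\qquad \rho=\max(\operatorname{osc}_A\log\ell,\ \operatorname{osc}_B\log\ell),\qquad \Omega=\operatorname{osc}_{\mathcal M}\log\ell.$$

In both lemmas below we assume $\|\mu'-\mu\|_1<\tau$. For $\eta\le1/3$ this gives $\sigma\le|\ell_A-1|+|\ell_B-1|\le3\tau$. A subscript $+$ denotes a value after the step.

**Splitting step.** Suppose $|A|$ and $|B|$ are divisible by three. Partition $A=G_1\cup G_2$ and $B=G_3\cup G_4$, with $|G_1|=|A|/3$ and $|G_4|=|B|/3$. Use three equiprobable tokens, and let the posterior after token $j$ be $\mu_{G_j,G_{j+1}}$. These posteriors average to $\mu_{A,B}$, so they define a positive kernel.

**Lemma 3** (Amplification). *There are positive absolute constants $\kappa,\eta_0,C_0$ with the following property. If $\eta,\tau\le\eta_0$ and $\rho\le\kappa\sigma$, then after token $j$,*

$$\sigma_+\ge0.9\,\lambda_j\sigma,\qquad\rho_+\le\rho,\qquad\Omega_+\le\Omega+C_0\sigma,\qquad\text{where }(\lambda_1,\lambda_2,\lambda_3)=(1,3,1).$$

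*Proof.* The kernel equals a fixed vector $r_i$ on each $G_i$, and equals $\nu$ outside $A\cup B$. The step thus multiplies $\ell$ by a constant on each $G_i$, which gives $\rho_+\le\rho$.

Put $\bar\ell=(\ell_A+\ell_B)/2$ and $v_i=\ell_{G_i}-\bar\ell$. Then $v=\pm\frac\sigma2(1,1,-1,-1)+O(\rho)$. Let $o$ be the $\mu'$-mass outside $A\cup B$. The tilt $g\in\mathbf 1^\perp$ for $\mu'$ solves

$$\sum_{i=1}^4(\bar\ell+v_i)\,\mu(G_i)(r_i^g-\nu)+o\,(\nu^g-\nu)=0,\tag{13}$$

where a superscript denotes tilting and

$$\mu(G_i)r_i(j)=\tfrac13\Big(\eta\,\omega(G_i)+\tfrac{1-\eta}2\mathbf 1\{i\in\{j,j+1\}\}\Big).$$

So (13) is one fixed smooth equation in $g$, $v$ and the seven parameters

$$\zeta=\big(\eta,\ (\eta\omega(G_i))_{i\le4},\ \bar\ell-1,\ o\big)=O(\eta+\tau).$$

At the origin, $r_2=(\frac12,\frac12,0)$ and $r_3=(0,\frac12,\frac12)$, so its derivative in $g$ is invertible on $\mathbf 1^\perp$. When $v=0$, it is solved by $g=0$ for every $\zeta$. Hence $g$ and the new signed difference of averages are smooth functions of $(v,\zeta)$ that vanish at $v=0$. Each equals its linearization in $v$ at $\zeta=0$, up to $O(|v|^2+|v||\zeta|)$. In particular $|g|=O(\sigma)$, and $\Omega_+\le\Omega+\operatorname{osc}g\le\Omega+C_0\sigma$.

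At $\zeta=0$ and $v=t(1,1,-1,-1)$, the joint table of groups and tokens is determined by its zeros and its marginals. It equals

$$\frac16\begin{pmatrix}1+t&0&0\\1-t&1+3t&0\\0&1-3t&1+t\\0&0&1-t\end{pmatrix}.$$

The difference $2t$ thus becomes $2t$, $6t$ or $2t$. Therefore $\sigma_+=\lambda_j\sigma+O((\kappa+\eta+\tau)\sigma)$, which suffices for small $\kappa$ and $\eta_0$. □

**Reset step.** Split $O$ into equal halves $A'\supset A$ and $B'\supset B$. Call $A'$, $B'$ and $\{m^\star\}$ the *cells*. Each cell $E$ has $\mu(E)=\mu^\circ(E)$. Fix $p\le\eta/4$. A meaning $m$ emits token $0$ with probability

$$r(m)=p\,\mu^\circ(m)/\mu(m)\le2p/\eta\le1/2,$$

and otherwise emits the name of its cell. Token $0$ has probability $p$ and posterior $\mu^\circ=\mu_{A',B'}$.

**Lemma 4** (Reset). *Put $C_1=1+10C_0$. There are positive absolute constants $C_2\ge2$, $\eta$, $p$ and $\tau$, with $\eta,\tau\le\min(\eta_0,1/4)$, such that the following holds. If $\Omega\le C_1\sigma$, then the potential for $\mu'$ exists, and after token $0$,*

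$$\sigma_+\ge\sigma,\qquad\rho_+\le\kappa\sigma_+,\qquad\Omega_+\le C_2\sigma_+.$$

*Proof.* Since $\langle\ell,\mu\rangle=1$, we have $|\log\ell|\le\Omega$. Thus $e_E:=\mu'(E)/\mu(E)-1=O(\Omega)$. The token naming $E$ has probability $(1-p)\mu(E)$. The marginal constraints therefore reduce to one equation for each cell:

$$\sum_{m\in E}\mu'(m)\frac{r(m)e^{g_E}}{1+r(m)(e^{g_E}-1)}=p\,\mu(E)\Big(1+\frac{e_E}p\Big).$$

At $g_E=0$ the left side is $p\mu(E)e^{O(\Omega)}$. For $|g_E|\le1$, its logarithmic derivative lies in $[1/4,1]$. If $\tau/p$ is small, then so is $\Omega/p$, and there is a solution with $|g_E|\le C\Omega/p$.

After token $0$, the ratio on $E$ is $\ell_+=\ell e^{g_E}/(1+r(e^{g_E}-1))$, and its average is $1+e_E/p$. Using $r\le2p/\eta$, we obtain

$$\rho_+\le C\Omega/\eta,\qquad\Omega_+\le C\Omega/p,$$

$$\sigma_+=\frac{|\mu'(A')-\mu'(B')|}{p\,\mu(A')}\ge\frac{(1-\eta)\sigma-C\eta\Omega}{p},$$

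with $C$ independent of $\eta$ and $p$. First choose $\eta$ so that $\sigma_+\ge\sigma/(2p)$. This also gives $\Omega_+\le2CC_1\sigma_+$. Next choose $p$ so that $CC_1/\eta\le\kappa/(2p)$. Finally choose $\tau$ small relative to $p$. □

### C.3 Completing the proofs

*Proof of Theorem 2(b).* Let $n$ be the largest integer with $2\cdot3^n+1\le K$. Assume first that $K$ is large enough for $1.1^n\ge C_2$.

Call a word in $\{1,2,3\}^n$ *good* if the letter $2$ makes up at least a quarter of every initial segment and of every final segment. The random walk with steps $\mathbf 1\{j=2\}-1/4$ has positive drift, so it stays nonnegative forever with some probability $q>0$. The initial and final conditions are both increasing events in the indicators $\mathbf 1\{j=2\}$. Increasing events are positively correlated under a product measure (Harris, 1960). A uniform word is therefore good with probability at least $q^2$.

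A *successful cycle* consists of $n$ splitting steps that produce a good word, followed by a reset that produces $0$. It has $\nu$-probability at least $q^2p$. The splits are possible because, after $t$ of them, $|A|$ and $|B|$ are divisible by $3^{n-t}$.

Suppose a successful cycle starts at $\mu^\circ$ with

$$\rho_0\le\kappa\sigma_0,\qquad\Omega_0\le C_2\sigma_0,\tag{14}$$

and that the distance between the weights stays below $\tau$. Since $0.9\cdot3^{1/4}>1.1$, Lemma 3 and the condition on initial segments give, by induction, $\sigma_t\ge1.1^t\sigma_0$ and $\rho_t\le\kappa\sigma_t$. The condition on final segments gives $\sigma_t\le1.1^{t-n}\sigma_n$. Hence

$$\Omega_n\le C_2\sigma_0+C_0\sum_{t<n}\sigma_t\le C_1\sigma_n.$$

By Lemma 4, the cycle ends at $\mu^\circ$ with (14) restored and $\sigma$ multiplied by at least $1.1^n$.

Start from $\mu=\mu^\circ$. Let $\mu'/\mu$ equal $1\pm1/(2\sqrt N)$ on the two halves of $O$, and $1$ at $m^\star$. Then $\chi^2(\mu'\|\mu)\le1/(4N)$, $\sigma_0=N^{-1/2}$, and (14) holds. Put

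$$J=\Big\lceil\frac{\log N}{2n\log1.1}\Big\rceil.$$

Along any $J$ consecutive successful cycles, the distance must reach $\tau$. Otherwise we would finish with $1\le\sigma\le3\tau$. Let $\mathcal X$ consist of the first prefixes at which this happens, and place the detection step there. These prefixes have length at most $(n+1)J=O(\log(KN))$.

The weight $\mu_x(m^\star)$ equals $\eta/2$ along all of them. By (2),

$$Q^\mu(\mathcal X)=\nu(\mathcal X)\ge(q^2p)^J\ge cN^{-C/\log K}.$$

Both initial laws give $m^\star$ the weight $\eta/2$, so (12) proves the claim.

The remaining values of $K$ are bounded. For them, use two meanings, one of which is $m^\star$. Take $\mu$ uniform and $\mu'/\mu=1\pm1/(2\sqrt N)$, and place the detection step at the empty prefix. Equation (12) gives the lower bound $cN^{-1/2}$, which suffices after enlarging $C$. □

*Proof of Proposition 2.* Take $\mu=(\frac12,\frac12)$ and $\mu'=(\frac12+\delta,\frac12-\delta)$, with $\delta=1/(8\sqrt N)$. Let $m_i$ emit the tokens $0$ and $i$ with probability $1/2$ each, so that $\nu=(\frac12,\frac14,\frac14)$. Under $\mu'$, the marginal constraints force joint masses $\frac14\pm\delta$ on token $0$. These are realized by a finite tilt when $\delta<1/4$. Token $0$ therefore leaves $\mu$ unchanged and doubles $\delta$.

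Repeat this step up to the first $T$ with $2^T\delta\ge1/8$, and then apply the detection step. Since $m^\star$ has weight zero, its kernel may be chosen freely. Let it emit $0$ with probability $1-1/(2T+2)$ at each of the first $T$ steps. Then $Q^\mu(0^T)\ge1/2$, and (12) applies with $\mathcal X=\{0^T\}$ and $\tau=1/4$. □
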